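# A SHORT PROOF OF THE CRITERION FOR STABLE STRONG UNIQUENESS IN LOCALLY UPPER BOUNDED LINEAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna, Lancho, Todorov and Vera de Serio proved that, for a linear semi-infinite program which satisfies the strong Slater condition and is locally upper bounded (LUB) at an optimal solution, strong uniqueness survives all sufficiently small perturbations of the data if and only if the Extended Nürnberger condition holds at that solution. This paper gives a short self-contained proof. Sufficiency is obtained by slightly displacing the midpoint of a feasible segment, and requires neither multipliers nor implicit active constraints for the perturbed problems. Under the same hypotheses, the argument shows that one strong uniqueness constant serves for all nearby problems, and that plain uniqueness under small right-hand-side perturbations already forces the Extended Nürnberger condition.

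## 1. INTRODUCTION

Our object of study is the linear semi-infinite programming (LSIP) problem

$$(1.1)\qquad P:\ \operatorname{Inf}\ c'x\quad \text{s.t.}\quad a_t'x\ge b_t,\ t\in T,$$

in the variable $x\in\mathbb R^n$. No structure is imposed on the index set $T$ or on the functions $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$. We write $\sigma$ for the constraint system, $F$ for the feasible set, $F^*$ for the optimal set, and $s_t(x):=a_t'x-b_t$ for the slack of the constraint $t$ at $x$. The *strong Slater* (SS) condition asks for a point $\widehat x$ and an $\varepsilon>0$ with $s_t(\widehat x)\ge\varepsilon$ for all $t\in T$. A point $\overline x\in F$ is a *strongly unique* optimal solution, *with constant* $\alpha>0$, if

$$c'x\ge c'\overline x+\alpha\|x-\overline x\|\quad\text{for all }x\in F.$$

We identify $P$ with $\pi=(a,b,c)$ and measure its distance to another problem $\pi_1=(a^1,b^1,c^1)$ by

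$$d(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\big\|(a^1_t,b^1_t)-(a_t,b_t)\big\|\Big\}.$$

The problems at finite distance from $\pi$ form the space $\Pi$, and those having a strongly unique optimal solution form its subset $\Pi_{SU}$. The question is to decide, from the data, whether $\pi\in\operatorname{int}\Pi_{SU}$.

The answer involves three notions attached to a point $\overline x\in F$. The set of *implicit active constraints* is

$$A(\overline x):=\big\{p\in\mathbb R^n:\ (p,p'\overline x)\in\operatorname{cl}\{(a_t,b_t):t\in T\}\big\}.$$

The system $\sigma$ is *locally upper bounded* (LUB) at $\overline x$ if, for some $\gamma>0$, the set

$$W(\overline x,\gamma):=\{a_t:\ t\in T,\ a_t'y=b_t\text{ for some }y\text{ with }\|y-\overline x\|<\gamma\}$$

is bounded. Finally, $\pi$ satisfies the *Extended Nürnberger* (EN) condition at $\overline x$ if $c\in\operatorname{cone}\{d_1,\dots,d_n\}$ for some $\{d_1,\dots,d_n\}\subset A(\overline x)$, and $c\in\operatorname{int}\operatorname{cone}\{d_1,\dots,d_n\}$ for every such set.

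The question was treated by Nürnberger ([9]) for continuous problems, and by Helbig and Todorov ([8]), who introduced $A(\overline x)$, for problems with $\{a_t:t\in T\}$ bounded. For continuous problems in which only $b$ and $c$ are perturbed, [1, Theorem 16] (restated in [2, Theorem 3]) shows that stable uniqueness and stable strong uniqueness are both equivalent to Nürnberger's condition. The result that concerns us is the main theorem of Goberna, Lancho, Todorov and Vera de Serio ([4, Theorem 3]). It assumes that $\sigma$ is SS and has two parts. If the EN and LUB conditions hold at some $\overline x\in\operatorname{bd}F$, then $\pi\in\operatorname{int}\Pi_{SU}$. Conversely, if $\pi\in\operatorname{int}\Pi_{SU}$ and $\sigma$ is LUB at the optimal solution $\overline x$, then $\overline x\in\operatorname{bd}F$ and the EN condition holds there. Unbounded coefficients are studied further in [7].

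The proof in [4], the only one for the LUB case that we have examined, writes Karush-Kuhn-Tucker (KKT) conditions for a sequence of perturbed problems and passes to the limit in the multipliers. It therefore needs a KKT theorem, which is derived from [6] and [8] by re-scaling $\sigma$. It also needs the continuity of the optimal set mapping ([5, Theorem 10.4]), the stability of the LUB property, the closedness and upper semicontinuity of the mapping of implicit active constraints, and a bound on the multipliers.

Our aim is to replace this chain by a direct argument. If strong uniqueness degenerates near $\pi$, the perturbed problems have feasible segments that start at a minimizer and along which the objective is almost constant. Let $u$ be their limiting direction. At the midpoint of such a segment, a constraint can obstruct a much shorter displacement only if its gradient is almost orthogonal to $u$. The EN condition supplies a descent direction that such constraints do not obstruct, which is a contradiction. Averaging two solutions so that only their common active constraints matter is a classical device in uniqueness proofs for Chebyshev approximation (see [3, Chapter 3]). We use an asymptotic version of it.

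As for notation, $\|\cdot\|$ is the Euclidean norm, $0_n$ is the null vector, and $\operatorname{conv}X$ and $\operatorname{cone}X$ are the convex hull and the convex conical hull of $X$, with $\operatorname{cone}\emptyset=\{0_n\}$. The feasible set and the slacks of a problem $\pi_k=(a^k,b^k,c^k)$ are $F_k$ and $s^k_t$, so that

$$(1.2)\qquad |s_t^k(x)-s_t(x)|\le d(\pi_k,\pi)(1+\|x\|)\quad\text{for all }t\in T,\ x\in\mathbb R^n.$$

We quote only two textbook facts ([10, Section 17]): every element of $\operatorname{cone}X$ is a non-negative combination of linearly independent elements of $X$ (Carathéodory's theorem), and the convex hull of a compact subset of $\mathbb R^n$ is compact.

Section 2 contains three elementary lemmas on $A(\overline x)$. Section 3 proves the theorem, together with two further equivalent conditions that the same argument yields, and ends with an example on the role of the LUB property.

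## 2. IMPLICIT ACTIVE CONSTRAINTS AND DESCENT DIRECTIONS

From now on we fix $\overline x\in F$ and put

$$A:=A(\overline x),\qquad A_u:=\{p\in A:\ p'u=0\},\quad u\in\mathbb R^n.$$

The set $A$ is closed, and $p\in A$ if and only if $a_{t_k}\to p$ and $s_{t_k}(\overline x)\to0$ for some sequence $\{t_k\}\subset T$. For such a sequence $s_{t_k}(x)\to p'(x-\overline x)$, whence

$$(2.1)\qquad p'(x-\overline x)\ge\inf_{t\in T}s_t(x)\quad\text{for all }p\in A,\ x\in\mathbb R^n.$$

We first restate the EN condition in terms of hyperplanes (compare the cardinality form in [2, Theorem 3(v)]).

**Lemma 1.** *The EN condition holds at $\overline x$ if and only if $c\in\operatorname{cone}A$ and $c\notin\operatorname{cone}A_u$ for all $u\ne0_n$.*

Proof: Note that $c\in\operatorname{int}\operatorname{cone}\{d_1,\dots,d_n\}$ exactly when the $d_i$ form a basis in which all the coordinates of $c$ are positive.

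Under the EN condition, $c\in\operatorname{cone}A$ and $A$ has at least $n$ elements. If $c\in\operatorname{cone}A_u$ with $u\neq 0_n$, Carathéodory's theorem expresses $c$ as a non-negative combination of fewer than $n$ elements of $A$. Completing them to $n$ elements of $A$, with zero coefficients, contradicts the EN condition.

Conversely, the stated condition implies that every subset of $A$ whose conical hull contains $c$ spans $\mathbb R^n$. So Carathéodory's theorem gives a representation $c=\sum_{i=1}^n\lambda_id_i$ with $\lambda_i\ge0$ and $d_i\in A$. In any such representation the $d_i$ with $\lambda_i>0$ span $\mathbb R^n$, so that the $d_i$ form a basis and all the $\lambda_i$ are positive. $\square$

The next lemma contains all that we need from the LUB property.

**Lemma 2.** *Let $\sigma$ be LUB at $\overline x$, and take $\gamma,R>0$ such that $\|p\|\le R$ for all $p\in W(\overline x,\gamma)$.*

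*(i) The set $A$ is compact, and*

$$(2.2)\qquad s_t(y)\ge\tfrac12 s_t(\overline x)-R\|y-\overline x\|\quad\text{whenever }t\in T\text{ and }\|y-\overline x\|\le\gamma/2.$$

*(ii) If $\pi_k\to\pi$, $z_k\to\overline x$, and $s^k_{t_k}(z_k)<0$ for all $k$, then a subsequence of $\{a^k_{t_k}\}$ converges to an element of $A$.*

Proof: (i) If $\|a_t\|>R$, the distance $s_t(\overline x)/\|a_t\|$ from $\overline x$ to the hyperplane $\{y:a_t'y=b_t\}$ is at least $\gamma$. Hence

$$(2.3)\qquad \|a_t\|\le R+s_t(\overline x)/\gamma\quad\text{for all }t\in T.$$

This gives $\|p\|\le R$ for all $p\in A$, so $A$ is compact. Inserting (2.3) in $s_t(y)\ge s_t(\overline x)-\|a_t\|\,\|y-\overline x\|$ gives (2.2).

(ii) By (2.2) and (1.2), for large $k$,

$$0\le\tfrac12s_{t_k}(\overline x)\le d(\pi_k,\pi)(1+\|z_k\|)+R\|z_k-\overline x\|\to0.$$

So $\{a_{t_k}\}$ is bounded, by (2.3), and its cluster points belong to $A$. It remains to note that $a^k_{t_k}-a_{t_k}\to0_n$. $\square$

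The descent directions come from the standard separation argument behind Gordan's alternative.

**Lemma 3.** *Let $\sigma$ be SS and LUB at $\overline x$, and let $u\in\mathbb R^n$. If $c\notin\operatorname{cone}A_u$, there exists $w\in\mathbb R^n$ such that*

$$(2.4)\qquad c'w<0\quad\text{and}\quad p'w>0\ \text{ for all }p\in A_u.$$

Proof: The set $K:=\operatorname{conv}(A_u\cup\{-c\})$ is compact by Lemma 2(i). If $0_n\in K$, then $\lambda_0c=\sum_{i=1}^m\lambda_ip_i$ with $p_i\in A_u$ and non-negative $\lambda_0,\dots,\lambda_m$ adding up to $1$. The hypothesis on $c$ excludes $\lambda_0>0$. The case $\lambda_0=0$ is also excluded, because $p_i'(\widehat x-\overline x)\ge\varepsilon$ for all $i$, by (2.1) and the SS condition. Thus the point $w$ of least norm in $K$ is non-null, and $q'w\ge\|w\|^2>0$ for all $q\in K$. $\square$

## 3. STABILITY OF STRONG UNIQUENESS

The equivalence of (i) and (iii) below, with the final assertion, contains both parts of [4, Theorem 3].

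**Theorem 1.** *Let $\sigma$ be LUB at $\overline x\in F$. The following statements are equivalent:*

*(i) $\sigma$ is SS and $\pi$ satisfies the EN condition at $\overline x$.*

*(ii) $\overline x\in F^*$, and there exist $\alpha,\delta>0$ such that every $\pi_1\in\Pi$ with $d(\pi_1,\pi)<\delta$ has a strongly unique optimal solution with constant $\alpha$.*

*(iii) $\overline x\in F^*$ and $\pi\in\operatorname{int}\Pi_{SU}$.*

*(iv) $\overline x\in F^*$, and there exists $\delta>0$ such that $(a,b^1,c)$ has exactly one optimal solution whenever $\sup_{t\in T}|b^1_t-b_t|<\delta$.*

*When they hold, $\overline x\in\operatorname{bd}F$.*

Proof: The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate.

**(i) $\Rightarrow$ (ii).** *Step 1: $F^*=\{\overline x\}$.* Write $c=\sum_i\lambda_ip_i$ with $\lambda_i>0$ and $p_i\in A$. Let $x\in F$ satisfy $c'x\le c'\overline x$. The numbers $p_i'(x-\overline x)$ are non-negative by (2.1), and their weighted sum $c'(x-\overline x)$ is non-positive, so all of them vanish. Thus $c\in\operatorname{cone}A_{x-\overline x}$, and $x=\overline x$ by Lemma 1.

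Suppose now that (ii) fails. Then, for each $k\in\mathbb N$, some $\pi_k$ with $d(\pi_k,\pi)<1/k$ has no strongly unique optimal solution with constant $1/k^2$.

*Step 2: minimizers near $\overline x$.* Take $\widehat x$ and $\varepsilon$ from the SS condition, and let $C$ be a closed ball of positive radius, centered at $\overline x$ and containing $\widehat x$. For each $\theta\in\,]0,1]$, all the slacks $s_t$ at $x^\theta:=\overline x+\theta(\widehat x-\overline x)$ are at least $\theta\varepsilon$, so $x^\theta\in F_k\cap C$ for large $k$, by (1.2). In particular, for large $k$, the function $(c^k)'x$ attains its minimum on the compact set $F_k\cap C$ at some point $x_k$. Every cluster point $x$ of $\{x_k\}$ lies in $F$, by (1.2), and satisfies $c'x\le c'x^\theta$ for all $\theta$. Letting $\theta\to0$ and using Step 1, we get $x=\overline x$. Hence $x_k\to\overline x$.

*Step 3: displacing the midpoint.* By the choice of $\pi_k$, some $y_k\in F_k$ satisfies $(c^k)'(y_k-x_k)<\|y_k-x_k\|/k^2$. Then $y_k\ne x_k$, and the unit vector $u_k:=(y_k-x_k)/\|y_k-x_k\|$ satisfies $(c^k)'u_k<1/k^2$. As $F_k$ is convex, we can choose $\tau_k\in\,]0,1/k]$ such that

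$$m_k\pm\tau_ku_k\in F_k,\qquad\text{where }m_k:=x_k+\tau_ku_k.$$

Restricting $k$ to an infinite subset of $\mathbb N$, we may assume that $u_k\to u\neq0_n$. Lemmas 1 and 3 provide a vector $w$ satisfying (2.4) for this $u$. Put

$$z_k:=m_k+\frac{\tau_k}{k}\,w.$$

Then $z_k\to\overline x$. For large $k$ we therefore have $z_k\in C$ and, since $(c^k)'w\to c'w<0$,

$$(c^k)'(z_k-x_k)<\frac{\tau_k}{k}\Big(\frac1k+(c^k)'w\Big)<0.$$

By the minimality of $x_k$, the point $z_k$ violates some constraint $t_k$ of $\pi_k$. That constraint holds at both points $m_k\pm\tau_ku_k$. Writing $p_k:=a^k_{t_k}$, we get $p_k'z_k<p_k'(m_k\pm\tau_ku_k)$, that is,

$$(3.1)\qquad |p_k'u_k|<-\frac1k\,p_k'w.$$

By Lemma 2(ii), a subsequence of $\{p_k\}$ converges to some $p\in A$. Then (3.1) gives both $p'u=0$ and $p'w\le0$, which contradicts (2.4).

**(iv) $\Rightarrow$ (i).** The problem with right-hand side $b^1_t=b_t+\delta/2$ has a feasible point, so $\sigma$ is SS. We check the two conditions of Lemma 1.

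If $c\notin\operatorname{cone}A$, take $w$ from Lemma 3 with $u=0_n$. Since $\overline x$ is optimal and $c'w<0$, each point $z_k:=\overline x+w/k$ violates some constraint $t_k$ of $\pi$, and then $a_{t_k}'w<0$. Lemma 2(ii), with $\pi_k=\pi$, yields $p\in A$ with $p'w\le0$, contrary to (2.4). So $c\in\operatorname{cone}A$.

Next suppose that $c\in\operatorname{cone}A_u$ for some $u\ne0_n$. With $\gamma$ and $R$ as in Lemma 2, we may shorten $u$ so that $\|u\|\le\gamma/2$ and $R\|u\|<\delta$. We relax each constraint just enough to admit $y:=\overline x+u$, setting

$$b^1_t:=\min\{b_t,\ a_t'y\},\quad t\in T.$$

By (2.2), $0\le b_t-b^1_t\le R\|u\|<\delta$ for all $t$. The feasible set $F_1$ of $(a,b^1,c)$ contains $\overline x$ and $y$. Given $p\in A_u$, choose $\{t_k\}$ with $(a_{t_k},b_{t_k})\to(p,p'\overline x)$. Then $b^1_{t_k}\to\min\{p'\overline x,p'y\}=p'\overline x$, so

$$p'x\ge p'\overline x=p'y\quad\text{for all }x\in F_1.$$

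As $c\in\operatorname{cone}A_u$, the same relation holds with $c$ in place of $p$. Thus $\overline x$ and $y$ are two different optimal solutions of $(a,b^1,c)$, contrary to (iv).

Finally, under (i) the set $A$ contains some $p\ne0_n$, and $p'(x-\overline x)\ge0$ on $F$ by (2.1). Hence $\overline x\in\operatorname{bd}F$. $\square$

**Remark 1.** Step 2 is the usual localization argument for a unique minimizer. In (iv) $\Rightarrow$ (i), the inclusion $c\in\operatorname{cone}A$ is the KKT condition of [4, Theorem 1], reproved here in the customary way, and the relaxation $b^1$ is a variant of the one used in [4]. The main simplification is Step 3, which replaces all the multiplier analysis of the perturbed problems by the inequality (3.1).

Without the LUB property, (iii) does not imply (i), as [4, Example 7] shows. The sufficiency part needs this property too.

**Example 1.** *Let $n=2$ and consider*

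$$\operatorname{Inf}\ x_1+x_2\quad\text{s.t.}\quad x_1\ge0,\quad x_2\ge0,\quad k(x_1+x_2)\ge-1,\ k=1,2,\dots$$

*The SS condition holds with $\widehat x=(1,1)$. Since $A(0_2)=\{(1,0),(0,1)\}$, the EN condition holds at $0_2$, but $\sigma$ is not LUB there. If the first two right-hand sides are replaced by $-\eta$, with $\eta>0$, the optimal set becomes the segment joining $(-\eta,\eta)$ and $(\eta,-\eta)$. Thus (i) holds while (ii), (iii) and (iv) fail.*
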